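# Completeness for the Eval-Free Part of Chiron: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiron is W. M. Farmer's set theory with types, undefinedness, quotation, and evaluation. Farmer's main theorem says that its proof system is complete, with respect to standard models, for eval-free formulas and eval-free normal theories. We show that the theorem is false as printed. It also has no effective repair: the eval-free consequences of a theory that has a standard model are never recursively enumerable. We then give one short proof of two corrected theorems, which use revised axioms and cover all eval-free theories and formulas. With one infinitary rule, the revised system is sound and complete for Farmer's standard models. Without that rule, it is sound and complete for a wider class of general models.

## 1 Introduction

A completeness theorem says that a proof system reaches everything its semantics makes valid. Whether this is possible depends on how much the semantics fixes. A logic that reasons about its own syntax may fix a great deal, since it is natural to require that its type of expressions contain the actual expressions and nothing else.

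Chiron [2] is such a logic. It adds types, undefined terms, descriptions, quotation, and evaluation to von-Neumann-Bernays-Gödel (NBG) set theory. A formula is *eval-free* if it uses evaluation only inside quotations. A theory is *normal* if it contains the *kernel*, the defining axioms in [2, §§5, 6.1]. It is *eval-free normal* if it is the eval-free part of a normal theory. The main theorem of [2], Theorem 8.6.3, concerns a proof system $\mathbf C_L$:

> If $T$ is an eval-free normal theory and $A$ is an eval-free formula valid in every standard model of $T$, then $A$ is provable from $T$ in $\mathbf C_L$.

We do not reprove this statement, because it is false. As printed, $\mathbf C_L$ lacks some propositional reasoning. If that is supplied, the statement holds, but only because every formula becomes provable. These defects could be edited away, but a deeper one cannot: every standard model defines the true natural numbers. A meaningful completeness theorem must therefore give up effective proofs or standard models.

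We prove both alternatives at once, for a revised finitary system $\mathbf P_L$ and its extension $\mathbf P_L^\omega$ by one infinitary rule. For every eval-free theory $T$, normal or not, and every eval-free formula $A$:

1. $A$ is provable from $T$ in $\mathbf P_L^\omega$ iff $A$ is valid in every standard model of $T$.
2. $A$ is provable from $T$ in $\mathbf P_L$ iff $A$ is valid in every general model of $T$.

The first statement keeps the semantics of [2] and all the theories and formulas of its completeness theorem. We claim nothing about formulas that are not eval-free.

The argument in [2] uses substitution formalized inside Chiron, a deduction theorem, and a fourteen-case comparison of a term model with the standard valuation. Ours substitutes only closed terms, does so in the metalanguage, and needs no deduction theorem. We also choose axioms that define compound expressions explicitly from their parts. The term valuation satisfies these definitions by construction, and the standard valuation satisfies them by soundness. So the two agree, and the case analysis reduces to one short induction. No lemma of [2] is used.

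The plan of a term model with descriptions as witnesses is Farmer's, following Henkin [5], and many of our axioms adapt his. The infinitary rule and its treatment come from the $\omega$-logic of Henkin [7] and Orey [8]. General models are due to Henkin [6], and Farmer himself allows extra syntactic values in a later logic [3]. Reading a choice function off a term model is standard for the epsilon calculus; see [1] and [10, §3.2]. Describing a partial term $a$ by the formula $y=a$ goes back to Russell; see [4] for partial terms over NBG. Writing $\exists x(x=u\wedge B)$ in place of a substitution is a device of Tarski [9]. We know of no later proof or correction of Farmer's theorem.

Sections 2 and 3 recall the syntax and semantics that we need. Section 4 shows why the original theorem fails. Section 5, which is independent of section 4, proves the corrected theorems. Section 6 sums up.

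## 2 Syntax

### 2.1 Expressions

Fix a countably infinite set $\mathcal S$ of symbols and a language $L$. The language has a countable set $\mathcal O$ of operator names, including the built-in names of subsection 3.1. Each name has a *signature form*, a nonempty list of the words $\mathsf{type}$, $\mathsf{term}$, and $\mathsf{formula}$. An *expression* is a member of $\mathcal S\cup\mathcal O$ or a finite list of expressions.

An *operator* $O=(o::k_1,\dots,k_{n+1})$ is obtained from the signature form of $o$ by replacing each occurrence of $\mathsf{term}$ with a type. An application $O(e_1,\dots,e_n)$ has its arguments and result of the sorts given by the signature form. Apart from applications and evaluations $[\![a]\!]_k$, there are:

- the types $\alpha(a)$ and $(\Lambda x:\alpha\,.\,\beta)$;
- the terms $(x:\alpha)$, $b(a)$, $(\lambda x:\alpha\,.\,b)$, $\mathsf{if}(A,a,b)$, $(\iota x:\alpha\,.\,B)$, $(\epsilon x:\alpha\,.\,B)$, and $\ulcorner e\urcorner$;
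- the formulas $(\exists x:\alpha\,.\,B)$.

Here $\alpha,\beta$ are types, $a,b$ are terms, $A,B$ are formulas, $x\in\mathcal S$, and $e$ is any expression. Each term is also assigned a type syntactically [2, §3.1]. This matters below only in the phrase "terms of type $\beta$".

Except inside quotations and in subsection 4.1, all types, terms, and formulas are eval-free. A binder $(\star x:\alpha\,.\,e)$ binds the variables named $x$ in $e$, but not those in $\alpha$. No name is free in a quotation. An expression without free names is *closed*, and a closed formula is a *sentence*.

### 2.2 Compact Notation

An operator is *plain* if every type in its signature is $\mathsf C=(\mathsf{class}::\mathsf{type})(\,)$. We write $o(e_1,\dots,e_n)$ for an application of the plain operator named $o$. In particular:

- $\neg$, $\vee$, and $\in$ are the plain operators named $\mathsf{not}$, $\mathsf{or}$, and $\mathsf{in}$.
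- $a=_\alpha b$ is $\textsf{term-equal}(a,b,\alpha)$, and $a=b$ is $a=_{\mathsf C}b$.
- $a\downarrow\alpha$ is $a=_\alpha a$, and $a{\downarrow}$ is $a=a$.
- $\mathsf V$ is $\mathsf{set}(\,)$, $\ell$ is $\textsf{op-names}(\,)$, and $\mathsf E$ is $\mathsf{expr}(\ell)$.

A bare name $x$ stands for $(x:\mathsf C)$, and a binder without a type has type $\mathsf C$. The signs $\wedge,\to,\leftrightarrow,\forall$ are the usual abbreviations in terms of $\neg,\vee,\exists$. They are not kernel operators. An empty conjunction is $\forall u(u=u)$.

We use $\mathsf{Set}(u)$, $\mathsf{Fun}(f)$, $u\subseteq v$, $u=\emptyset$, and $w=\langle u,v\rangle$ for the usual first-order formulas in $\in$ and $=$. Two more such formulas are needed:

- $\mathsf{Atom}(u)$ says that $u$ is a set that is neither empty nor an ordered pair.
- $\mathsf{Ap}(f,u,v)$ says that $f$ is a function, $u$ and $v$ are sets, and $\langle u,v\rangle\in f$.

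If $\Phi(u)$ is one of these formulas and $a$ is a term, then $\Phi(a)$ means $\exists u(u=a\wedge\Phi(u))$ with $u$ fresh.

To treat the three sorts together, let $y\lhd e$ be $y\downarrow e$ if $e$ is a type, $y=e$ if $e$ is a term, and $e$ if $e$ is a formula. For $e,e'$ of the same sort, $e\approx e'$ is $\forall y(y\lhd e\leftrightarrow y\lhd e')$ with $y$ fresh.

### 2.3 Substitution

For a closed term $c$, the expression $e[c/x]$ is obtained by recursively replacing the free variables named $x$ according to

$$(x:\mathsf C)[c/x]=c,\qquad (x:\alpha)[c/x]=(\iota x:\alpha[c/x]\,.\,x=c)\quad\text{for }\alpha\ne\mathsf C.$$

The recursion enters the types of variables, binders, and operators. It does not enter quotations or the bodies of binders on $x$. Since $c$ is closed, no variable is captured. By induction on $e$, substitutions of closed terms for distinct names commute.

## 3 Semantics

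### 3.1 Structures

Let $(D,\in)$ be a first-order model of NBG. Its elements are *classes*, and arbitrary subsets of $D$ are *superclasses*. Types take superclasses as values, a class being identified with the collection of its members. Terms take values in $D\cup\{\bot\}$, and formulas take values in $\{\mathrm T,\mathrm F\}$.

A *basic structure* consists of such a model together with the following data.

- A choice function $\xi$ on the nonempty superclasses.
- An injection $H$ of $\mathcal S\cup\mathcal O$ into the sets that are neither empty nor ordered pairs. It is extended to all expressions by $H((\,))=\emptyset$ and $H((e_1,\dots,e_n))=\langle H(e_1),H((e_2,\dots,e_n))\rangle$.
- A total operation $I(o)$, of the appropriate sorts, for each $o\in\mathcal O$.

The operations must satisfy this condition.

**(B)** The name $\mathsf{set}$ denotes the collection of all sets, and $\mathsf{class}$ denotes $D$. The name $\mathsf{in}$ denotes membership, which is false if an argument is $\bot$. The names $\textsf{type-equal}$ and $\textsf{formula-equal}$ denote identity, and $\mathsf{not}$ and $\mathsf{or}$ are classical. Finally, $I(\textsf{term-equal})(d,d',\Sigma)=\mathrm T$ iff $d=d'\in\Sigma$.

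For a set $\mathcal K$ of expressions and a class $d$, let

$$\mathcal K|d=\{H(e): e\in\mathcal K\text{ and }H(o)\in d\text{ for every operator name }o\text{ in }e\}.$$

The structure is *standard* if it also satisfies the following three conditions, which refer to all expressions of $L$, eval-free or not.

**(C1)** The name $\textsf{op-names}$ denotes a set $N$ whose members are the $H(o)$ with $o\in\mathcal O$. The name $\mathsf{lang}$ denotes the collection of the classes included in $N$, and $\textsf{expr-sym}$ denotes $\{H(s):s\in\mathcal S\}$.

**(C2)** For every class $d\subseteq N$, the operations $\textsf{expr-op-name}$, $\mathsf{expr}$, $\textsf{expr-op}$, $\textsf{expr-type}$, $\textsf{expr-term}$, and $\textsf{expr-formula}$ send $d$ to $\mathcal K|d$. Here $\mathcal K$ is, respectively, the set of operator names, expressions, operators, types, terms, and formulas. For each type $\beta$, $\textsf{expr-term-type}$ sends $(d,H(\beta))$ to $\mathcal K|d$, where $\mathcal K$ is the set of terms of type $\beta$.

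**(C3)** Each of the seven operations in (C2) has the value $D$ exactly when one of its arguments is $\bot$.

These are the structures of [2, §4.3], with (C1)–(C3) corresponding to clauses c–l there. One may prefer to read [2] as also requiring the collections of constructions to be countable sets of the model. That requirement is expressed by eval-free sentences, so our theorems cover this reading once those sentences are added to the theory.

### 3.2 Valuations

An *assignment* is a map $\varphi:\mathcal S\to D$. In a basic structure the value $V_\varphi(e)$ is defined by recursion, as in [2, §4.4].

1. $(x:\alpha)$ has the value $\varphi(x)$ if this lies in $V_\varphi(\alpha)$, and $\bot$ otherwise.
2. For $O(e_1,\dots,e_n)$, let $d=I(o)(V_\varphi(e_1),\dots,V_\varphi(e_n))$. The value is $d$ provided each defined term argument lies in the value of its $k_i$ and, if $k_{n+1}$ is a type, $d\in V_\varphi(k_{n+1})\cup\{\bot\}$. Otherwise it is $D$, $\bot$, or $\mathrm F$, according to the sort.
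3. $\alpha(a)$ denotes the collection of the values at $V_\varphi(a)$ of the functions in $V_\varphi(\alpha)$, provided $a$ is defined and this collection is a class. Otherwise it denotes $D$.
4. $(\Lambda x:\alpha\,.\,\beta)$ denotes the collection of the functions $g$ such that $d\in V_\varphi(\alpha)$ and $g(d)\in V_{\varphi[x\mapsto d]}(\beta)$ whenever $g(d)$ is defined.
5. $b(a)$ denotes $V_\varphi(b)(V_\varphi(a))$ if this exists, and $\bot$ otherwise.
6. $(\lambda x:\alpha\,.\,b)$ denotes the class of the pairs of sets $\langle d,V_{\varphi[x\mapsto d]}(b)\rangle$ with $d\in V_\varphi(\alpha)$ if there is such a class, and $\bot$ otherwise.
7. $\mathsf{if}(A,a,b)$ has the value of $a$ if $A$ is true, and that of $b$ otherwise.
8. Let $\Sigma=\{d\in V_\varphi(\alpha):V_{\varphi[x\mapsto d]}(B)=\mathrm T\}$. Then $(\exists x:\alpha\,.\,B)$ is true iff $\Sigma\ne\emptyset$. The term $(\iota x:\alpha\,.\,B)$ denotes the only member of $\Sigma$, and $(\epsilon x:\alpha\,.\,B)$ denotes $\xi(\Sigma)$, each being $\bot$ when there is no such element.
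9. $\ulcorner e\urcorner$ denotes $H(e)$.

**Lemma 3.2.1 (Substitution).** *$V_\varphi(e)$ depends only on the values of $\varphi$ at the names free in $e$. If $c$ is a closed term with value $d\ne\bot$, then $V_\varphi(e[c/x])=V_{\varphi[x\mapsto d]}(e)$.*

**Proof.** Both statements follow by induction on $e$. Substitution commutes with the constructors except at a variable $(x:\alpha)$. There both sides are $d$ if $d\in V_{\varphi[x\mapsto d]}(\alpha)$, and $\bot$ otherwise. $\Box$

### 3.3 Models and Theories

A *basic model* is a basic structure with its valuation, and a *standard model* is a standard structure with its valuation. A formula is *valid* in a model if it is true under every assignment. A *theory* is a pair $T=(L,\Gamma)$ with $\Gamma$ a set of formulas. A model *of* $T$ is one in which every member of $\Gamma$ is valid. We write $T\models A$ if $A$ is valid in every standard model of $T$.

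## 4 Why the Original Theorem Fails

### 4.1 The Printed System

This subsection uses the notation, rules, and axiom schemas of [2]. We read the misprint $\subseteq$ in its Axiom Schemas 2 as $\supset$. Let $L$ be normal, and let $T_0$ be the eval-free part of the kernel theory over $L$.

**Proposition 4.1.1.** *The truth constant $\mathsf T$ is valid in $T_0$ but is not provable from $T_0$ in $\mathbf C_L$. Hence Theorem 8.6.3 of [2] is false as printed.*

**Proof.** The defining axiom $\mathsf T\equiv(\mathsf C=_{\rm ty}\mathsf C)$ gives validity.

Call a formula *opaque* if it is not $\mathsf T$, a disjunction, or an implication. In particular, equivalences, negations, and quantifications are opaque. Give $\mathsf T$ the value 0, give every opaque formula the value 1, and evaluate $\vee$ and $\supset$ classically.

The last three schemas of Axiom Schemas 1 are tautologies in $\vee$ and $\supset$. Every other axiom, every kernel axiom, and every conclusion of Rules 2 and 4–10 is opaque or is an implication with an opaque consequent. A conclusion of Rule 3 has the form $X\supset(A\vee P)$ with $P$ opaque. All these formulas have the value 1, and Modus Ponens preserves it. So $\mathsf T$ has no proof. $\Box$

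The trouble is that nothing allows the passage from $A$ and $A\equiv B$ to $B$, although the Tautology theorem of [2] assumes that this is possible. Granting it gives a very short proof of completeness, of no value.

**Proposition 4.1.2.** *If the tautologies in $\neg,\vee,\wedge,\supset,\equiv$ are added to $\mathbf C_L$, then every formula is provable from every theory.*

**Proof.** Let $P$ be an axiom and $c=(\epsilon x:\mathsf C\,.\,\neg P)$. Generalizing $P$ gives $\neg(\exists x:\mathsf C\,.\,\neg P)$, so schema 10.2 gives $\neg(c\downarrow\mathsf C)$. Generalizing $\neg P\equiv\neg P$ and applying schema 10.3 gives $c=c$. Then schema 4.10 gives $c\downarrow\mathsf C$, a contradiction. $\Box$

This does not conflict with the soundness theorem of [2], which is vacuous.

**Proposition 4.1.3.** *With the kernel as printed, $T_0$ has no standard model.*

**Proof.** Take distinct names $x,y$, and write $F(a)$ for $\textsf{free-in}(\ulcorner x\urcorner,a)$. The kernel contains the eval-free axiom

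$$F(\ulcorner[\![(y:\mathsf C)]\!]_{\rm fo}\urcorner)\equiv\big(F(\ulcorner(y:\mathsf C)\urcorner)\vee F(\ulcorner\mathsf{formula}\urcorner)\vee F((y:\mathsf C))\big).$$

The other axioms for $\textsf{free-in}$ make the first two disjuncts false. They make the third true when $\varphi(y)=H((x:\mathsf C))$ and false when $\varphi(y)=H(\mathsf{formula})$. But the left side does not depend on $\varphi$. $\Box$

For this reason our positive results assume nothing about the kernel. They apply to the eval-free part of any corrected version of it.

### 4.2 Other Finitary Systems

The next theorem does not depend on the details of the axioms or of the kernel.

**Theorem 4.2.1.** *Let $T$ be a theory that has a standard model.*

1. *The set of eval-free $A$ with $T\models A$ is not recursively enumerable. So no system whose theorems from $T$ can be effectively listed is both sound and complete for these formulas.*
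2. *Suppose that, for some closed term $c$ and infinitely many $s\in\mathcal S$, the theory $T$ together with $c=\ulcorner s\urcorner$ has a standard model. Then no system in which each proof uses only finitely many axioms of the theory is sound and complete for all extensions of $T$ by eval-free sentences.*

**Proof.** *Part 1.* In NBG define $h$ on $\omega$ by $h(0)=\emptyset$ and $h(n+1)=\langle\emptyset,h(n)\rangle$. Let $\mathsf{St}(x)$ say that $x\in\omega$ and $h(x)\downarrow\mathsf E$. Consider any standard model. There $\mathsf E$ denotes the range of $H$.

If $n$ is a standard number, then $h(n)$ is the image under $H$ of the list of $n$ empty lists. If $n$ is nonstandard, then repeatedly taking second components of $h(n)$ always yields an ordered pair. This is true of no $H(e)$. Hence $\mathsf{St}$ defines exactly the standard numbers.

Relativizing quantifiers to $\mathsf{St}$ therefore turns each arithmetical sentence $\sigma$, effectively, into an eval-free sentence $\sigma^*$ that has in every standard model the truth value of $\sigma$ in $\mathbb N$. Since $T$ has a standard model, $T\models\sigma^*$ iff $\sigma$ is true. By Gödel's theorem, the true arithmetical sentences are not recursively enumerable.

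*Part 2.* Add to $T$ the sentence $c\downarrow\textsf{expr-sym}(\,)$ and all the sentences $\neg(c=\ulcorner s\urcorner)$ with $s\in\mathcal S$. By (C1) the result has no standard model, so a complete system derives a contradiction from it. The derivation uses finitely many of the added sentences. These hold in a model of $T$ and $c=\ulcorner s\urcorner$ for a suitable $s$. So the system is unsound. $\Box$

Part 2 locates the essential gap in [2]. Claim 2 of its Model Construction lemma needs every symbol of the term model to be the value of a quotation. Maximal consistency does not ensure this.

## 5 A Proof System

### 5.1 Rules of Inference

**Rule 1 (Modus Ponens).** From $A$ and $A\to B$ infer $B$.

**Rule 2 (Generalization).** From $A$ infer $\forall x\,A$.

**Rule 3 (Quotation).** From the formulas $\neg(A\wedge a=\ulcorner e\urcorner)$, for all expressions $e$, infer $\neg(A\wedge a\downarrow\mathsf E)$.

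The system $\mathbf P_L$ has Rules 1 and 2, and $\mathbf P_L^\omega$ has all three. A formula is *provable from* $T=(L,\Gamma)$ if it lies in the least set that contains $\Gamma$ and the axioms below and is closed under the rules of the system.

### 5.2 Axiom Schemas

In the schemas, $f,u,v,w,y$ are distinct fresh names. For a binder $(\star x:\alpha\,.\,B)$, its *witness formula* is

$$W:=u\downarrow\alpha\wedge\exists x(x=u\wedge B).$$

**Axiom Schemas 1 (Logic).** Here $c$ and $c'$ are closed terms.

1. The tautologies in $\neg$ and $\vee$.
2. $B\to\exists x\,B$.
3. $(c{\downarrow}\wedge B[c/x])\to\exists x\,B$.
4. $(\exists x\,B)\to(c{\downarrow}\wedge B[c/x])$, where $c$ is $(\epsilon x\,.\,B)$.
5. $(c=c'\wedge B[c/x])\to B[c'/x]$.
6. $a=_\alpha b\leftrightarrow(a=b\wedge a\downarrow\alpha)$.

**Axiom Schemas 2 (Operators and Sets).**

1. $(e_1\approx e_1'\wedge\dots\wedge e_n\approx e_n')\to o(e_1,\dots,e_n)\approx o(e_1',\dots,e_n')$.
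2. $y\downarrow\mathsf V\leftrightarrow\mathsf{Set}(y)$.
3. $a\in b\to(a{\downarrow}\wedge b{\downarrow})$.
4. $\textsf{type-equal}(\alpha,\beta)\leftrightarrow\alpha\approx\beta$, and $\textsf{formula-equal}(A,B)\leftrightarrow A\approx B$.
5. The axioms of NBG, as first-order sentences in $\in$ and $=$.

**Axiom Schemas 3 (Quotation).** Here $s$ and $t$ are distinct members of $\mathcal S\cup\mathcal O$.

1. $\mathsf{Atom}(\ulcorner s\urcorner)$, and $\neg(\ulcorner s\urcorner=\ulcorner t\urcorner)$.
2. $\ulcorner(\,)\urcorner=\emptyset$, and $\ulcorner(e_1,\dots,e_n)\urcorner=\langle\ulcorner e_1\urcorner,\ulcorner(e_2,\dots,e_n)\urcorner\rangle$ for $n\ge1$.

**Axiom Schemas 4 (Indefinite Description).** Here $a$ and $a'$ are $\epsilon$-terms with witness formulas $W$ and $W'$.

1. $(u=a\to W)\wedge(W\to a{\downarrow})$.
2. $\forall u(W\leftrightarrow W')\to a\approx a'$.

**Axiom Schemas 5 (Unfolding).** These are numbered like the clauses of subsection 3.2.

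1. $y=(x:\alpha)\leftrightarrow(y=x\wedge y\downarrow\alpha)$.
2. Let $O=(o::k_1,\dots,k_{n+1})$. Let $R$ be the conjunction of the formulas $e_i{\downarrow}\to e_i\downarrow k_i$ for those $i\le n$ for which $k_i$ is a type. According to the sort of $O(\vec e\,)$, the axiom is one of:
   - $y\downarrow O(\vec e\,)\leftrightarrow(R\to y\downarrow o(\vec e\,))$;
   - $y=O(\vec e\,)\leftrightarrow(R\wedge y=o(\vec e\,)\wedge y\downarrow k_{n+1})$;
   - $O(\vec e\,)\leftrightarrow(R\wedge o(\vec e\,))$.
3. $y\downarrow\alpha(a)\leftrightarrow\big((a{\downarrow}\wedge\exists w\forall v(v\in w\leftrightarrow P(v)))\to P(y)\big)$, where $P(z)$ is $\exists f(f\downarrow\alpha\wedge\mathsf{Ap}(f,a,z))$.
4. $y\downarrow(\Lambda x:\alpha\,.\,\beta)\leftrightarrow\big(\mathsf{Fun}(y)\wedge\forall u\forall v(\mathsf{Ap}(y,u,v)\to Q)\big)$, where $Q$ is $u\downarrow\alpha\wedge\exists x(x=u\wedge v\downarrow\beta)$.
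5. $y=b(a)\leftrightarrow\mathsf{Ap}(b,a,y)$.
6. $y=(\lambda x:\alpha\,.\,b)\leftrightarrow\big(\mathsf{Fun}(y)\wedge\forall u\forall v(\mathsf{Ap}(y,u,v)\leftrightarrow Q)\big)$, where $Q$ is $\mathsf{Set}(u)\wedge\mathsf{Set}(v)\wedge u\downarrow\alpha\wedge\exists x(x=u\wedge v=b)$.
7. $y=\mathsf{if}(A,a,b)\leftrightarrow((A\wedge y=a)\vee(\neg A\wedge y=b))$.
8. $(\exists x:\alpha\,.\,B)\leftrightarrow\exists u\,W$, and $y=(\iota x:\alpha\,.\,B)\leftrightarrow\forall u(W\leftrightarrow u=y)$.

In the last group, $(\kappa,\mathcal K)$ ranges over the following pairs:

- $\textsf{expr-sym}(\,)$ with $\mathcal S$;
- $o(u)$ with the set that (C2) associates to $o$, for each of the six unary names there;
- $\textsf{expr-term-type}(u,\ulcorner\beta\urcorner)$ with the set of terms of type $\beta$, for each type $\beta$, eval-free or not.

**Axiom Schemas 6 (Construction Types).**

1. $\ell\downarrow\mathsf V$; $\ulcorner o\urcorner\in\ell$ for $o\in\mathcal O$; and $y\in\ell\to y\downarrow\textsf{expr-op-name}(\ell)$.
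2. $(u\subseteq\ell\wedge y\downarrow\kappa)\to y\downarrow\mathsf E$.
3. $u\subseteq\ell\to(\ulcorner e\urcorner\downarrow\kappa\leftrightarrow\bigwedge_{o\text{ in }e}\ulcorner o\urcorner\in u)$ for $e\in\mathcal K$, and $u\subseteq\ell\to\neg(\ulcorner e\urcorner\downarrow\kappa)$ for $e\notin\mathcal K$.
4. $y\downarrow\mathsf{lang}(\,)\leftrightarrow y\subseteq\ell$.
5. $o(a_1,\dots,a_n)\approx\mathsf C\leftrightarrow\neg(a_1{\downarrow}\wedge\dots\wedge a_n{\downarrow})$, for the seven names in (C2).

We write $i.j$ for schema $j$ of group $i$. A *general model* is a basic model in which Axiom Schemas 6 are valid. In such a model $\mathsf E$ may contain elements that represent no expression.

### 5.3 Soundness

**Lemma 5.3.1.** *Axiom Schemas 1–5 are valid in every basic model. Axiom Schemas 6 are valid in every standard model.*

**Proof.** We use three facts about basic models:

- A plain application is evaluated by $I(o)$ without restriction, since $\mathsf C$ denotes $D$.
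- $e\approx e'$ is true iff $e$ and $e'$ have the same value.
- $\exists x(x=u\wedge B)$ is true under $\varphi$ iff $B$ is true under $\varphi[x\mapsto\varphi(u)]$. So $W$ says that $u$ lies in the superclass $\Sigma$ of clause 8.

Group 1 now follows from (B), clause 8, and Lemma 3.2.1. Group 2 follows from (B) and the NBG axioms, and group 3 from the definition of $H$. Group 4 holds because an $\epsilon$-term denotes $\xi(\Sigma)\in\Sigma$ if $\Sigma\neq\emptyset$, and $\bot$ otherwise. Schema $5.j$ is clause $j$ of subsection 3.2 written as a formula.

In a standard model, $\mathsf E$ denotes the range of $H$, and $\kappa$ denotes $\mathcal K|\varphi(u)$ whenever $\varphi(u)\subseteq N$. With (C1) this gives 6.1–6.4. Schema 6.5 is (C3). $\Box$

**Theorem 5.3.2 (Soundness).** *Let $T$ be an eval-free theory. Every formula provable from $T$ in $\mathbf P_L$ is valid in all general models of $T$. Every formula provable from $T$ in $\mathbf P_L^\omega$ is valid in all standard models of $T$.*

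**Proof.** The axioms are valid by Lemma 5.3.1 and the definition of a general model. Rules 1 and 2 preserve validity in any basic model. Rule 3 preserves it in a standard model, where every member of the value of $\mathsf E$ is some $H(e)$. $\Box$

### 5.4 Completeness

Fix an eval-free theory $T$ and one of the two systems. "Provable" means provable from $T$ in that system. Fix also a sentence $A_0$ that is not provable.

**Lemma 5.4.1 (Extension).** *There is a set $\Delta$ of sentences with the following properties.*

1. *$\Delta$ contains $\neg A_0$ and every provable sentence, and is closed under tautological consequence. For each sentence $B$ it contains exactly one of $B$ and $\neg B$.*
2. *If the system is $\mathbf P_L^\omega$ and $c\downarrow\mathsf E$ is in $\Delta$, then $c=\ulcorner e\urcorner$ is in $\Delta$ for some $e$.*

**Proof.** Call a sentence *unrefuted* if its negation is not provable. List the sentences as $B_0,B_1,\dots$, and let $G_0$ be the unrefuted sentence $\neg A_0$. If $G_n$ is unrefuted, so is one of $G_n\wedge B_n$ and $G_n\wedge\neg B_n$. Call it $G$.

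Suppose that the system is $\mathbf P_L^\omega$, that $B_n$ was chosen, and that $B_n$ is $c\downarrow\mathsf E$. Then some $G\wedge c=\ulcorner e\urcorner$ is unrefuted, since otherwise Rule 3 would refute $G\wedge B_n$ and hence $G$. Let $G_{n+1}$ be such a sentence. In all other cases let $G_{n+1}=G$.

Take $\Delta$ to be the set of sentences $B$ such that $G_n\to B$ is provable for some $n$. Both properties hold because each $G_{n+1}$ is unrefuted, implies $G_n$, and decides $B_n$. $\Box$

For closed terms, write $c\sim c'$ if $c=c'$ is in $\Delta$. By 1.6, $c\sim c'$ implies $c\sim c$. Schema 1.5, with $x=c$ and with $c''=x$ as $B$, then shows that $\sim$ is symmetric and transitive. Let $D$ be the set of equivalence classes $\tilde c$ of the closed terms $c$ with $c\sim c$. It is nonempty by 6.1 and 1.6. For closed expressions define:

- $U(c)=\tilde c$ if $c\sim c$, and $U(c)=\bot$ otherwise;
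- $U(\alpha)=\{\tilde c: c\sim c\text{ and }c\downarrow\alpha\text{ is in }\Delta\}$;
- $U(B)=\mathrm T$ iff $B\in\Delta$.

Choose a representative $r(d)$ of each $d\in D$. For $\varphi:\mathcal S\to D$, let $e^\varphi$ be the result of substituting $r(\varphi(x))$ for each name $x$ free in $e$. Put $U_\varphi(e)=U(e^\varphi)$.

**Lemma 5.4.2 (Term Valuation).** *For every $\varphi$:*

1. *$U_\varphi(x)=\varphi(x)$ and $U_\varphi(\mathsf C)=D$, and $U_\varphi$ evaluates $\neg$ and $\vee$ classically.*
2. *$U_\varphi(a=_\alpha b)=\mathrm T$ iff $U_\varphi(a)=U_\varphi(b)\in U_\varphi(\alpha)$.*
3. *$U_\varphi(\exists x\,B)=\mathrm T$ iff $U_{\varphi[x\mapsto d]}(B)=\mathrm T$ for some $d\in D$.*
4. *$U_\varphi(B)=\mathrm T$ for every provable $B$.*

**Proof.** Part 1 follows from the definitions and Lemma 5.4.1.

For part 2 we may take $a,b,\alpha$ closed. By 1.5 and 1.6, $a\downarrow\alpha$ is in $\Delta$ iff $U(a)\in U(\alpha)$. Also $a=b$ is in $\Delta$ iff $U(a)=U(b)\ne\bot$. Now apply 1.6.

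For part 3, $(\exists x\,B)^\varphi$ has the form $\exists x\,B'$, where $B'[r(d)/x]=B^{\varphi[x\mapsto d]}$ for every $d$. Schema 1.3 gives one direction. For the other, 1.4 gives a closed $c$ with $c\sim c$ and $B'[c/x]\in\Delta$, and 1.5 replaces $c$ with $r(\tilde c)$.

For part 4, the universal closure of $B$ is provable by Rule 2 and so lies in $\Delta$. Apply parts 1 and 3. $\Box$

Parts 1 and 2 have the following consequence, which holds equally for the valuation $V$ of any basic model on $D$.

> **($\ast$)** For $y$ not free in $e$, the value of $e$ under $\varphi$ determines, and is determined by, the set of $d$ for which $y\lhd e$ is true under $\varphi[y\mapsto d]$.

The correspondence is the same for $U$ and $V$. The set is the value itself for a type, a singleton or $\emptyset$ for a term, and $D$ or $\emptyset$ for a formula. In particular, $U_\varphi(e\approx e')=\mathrm T$ iff $U_\varphi(e)=U_\varphi(e')$.

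**Lemma 5.4.3 (Model Construction).** *There is a general model of $T$ in which $A_0$ is false and every class is the value of a closed term. If the system is $\mathbf P_L^\omega$, the model is standard.*

**Proof.** By Lemma 5.4.2, every axiom is true under every $U_\varphi$. We use this throughout.

**Step 1: The structure.** Define $d\in d'$ to hold iff the sentence $r(d)\in r(d')$ is in $\Delta$. By Lemma 5.4.2, $U$ evaluates first-order formulas in $\in$ and $=$ as $(D,\in)$ does. So $(D,\in)$ satisfies NBG, by 2.5.

Put $H(s)=U(\ulcorner s\urcorner)$ for $s\in\mathcal S\cup\mathcal O$. This is an injection of the required kind by 3.1. By 3.2 and induction, $H(e)=U(\ulcorner e\urcorner)$ for every expression $e$.

For closed $e_1,\dots,e_n$ put

$$I(o)(U(e_1),\dots,U(e_n))=U(o(e_1,\dots,e_n)).$$

This is well defined by 2.1 and ($\ast$). On these arguments (B) holds by Lemma 5.4.2 and 2.2–2.4. On any remaining arguments, define $I(o)$ as (B) requires if it applies, and arbitrarily otherwise.

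For a term $a=(\epsilon x:\alpha\,.\,B)$, let

$$\Sigma_\varphi(a)=\{d\in U_\varphi(\alpha):U_{\varphi[x\mapsto d]}(B)=\mathrm T\}.$$

By Lemma 5.4.2, this is the set of $d$ for which $U_{\varphi[u\mapsto d]}(W)=\mathrm T$. By 4.1, $U_\varphi(a)$ belongs to $\Sigma_\varphi(a)$ if that set is nonempty, and is $\bot$ otherwise. Neither $\Sigma_\varphi(a)$ nor $U_\varphi(a)$ changes when $a$ is replaced with the closed term $a^\varphi$. So 4.2, applied to closed terms, shows that $U_\varphi(a)$ depends only on the set $\Sigma_\varphi(a)$. We may therefore put $\xi(\Sigma_\varphi(a))=U_\varphi(a)$ whenever $\Sigma_\varphi(a)\neq\emptyset$. On other nonempty superclasses let $\xi$ choose arbitrarily.

We now have a basic model. Let $V$ be its valuation.

**Step 2: The two valuations agree.** Call $e$ *good* if $U_\varphi(e)=V_\varphi(e)$ for all $\varphi$. Variables of type $\mathsf C$ and quotations are good. A plain application of good expressions is good, by the definition of $I$. If $B$ is good, so is $\exists x\,B$, by Lemma 5.4.2.

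We show by induction on length that every type, term, and formula $e$ is good. We may assume that $e$ is not a quotation or a variable of type $\mathsf C$. If $e$ is an $\epsilon$-term, it is good by the induction hypothesis and the definition of $\xi$.

Otherwise group 5 contains an axiom $y\lhd e\leftrightarrow\Theta$. The formula $\Theta$ is built by plain applications and quantifiers over $\mathsf C$ from variables of type $\mathsf C$ and proper parts of $e$. So $\Theta$ is good. The axiom is true under $U$, and it is true under $V$ by Lemma 5.3.1. Hence $y\lhd e$ is good, and $e$ is good by ($\ast$).

It follows that every provable formula is valid in the model, including the axioms of $T$ and those of group 6. So it is a general model of $T$. In it $A_0$ is false, and each class $d$ is the value of $r(d)$.

**Step 3: The model is standard if Rule 3 is present.** By part 2 of Lemma 5.4.1, every member of $V(\mathsf E)$ is some $H(e)$. Let $N=V(\ell)$, which is a set by 6.1. Assign to $u$ a class $d\subseteq N$. By 6.2 the value of each $\kappa$ consists of elements $H(e)$, and by 6.3 it is then exactly $\mathcal K|d$.

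Taking $d=N$ and $\kappa=\textsf{expr-op-name}(u)$, we see from 6.1 that the members of $N$ are exactly the $H(o)$. With 6.4 this gives (C1) and (C2). Finally, (C3) follows from 6.5, taking as arguments variables and the undefined term $(\iota x\,.\,\neg(x=x))$. $\Box$

**Theorem 5.4.4 (Completeness).** *Let $L$ be a language of Chiron, $T$ an eval-free theory over $L$, and $A$ an eval-free formula of $L$.*

1. *$A$ is valid in every standard model of $T$ iff $A$ is provable from $T$ in $\mathbf P_L^\omega$.*
2. *$A$ is valid in every general model of $T$ iff $A$ is provable from $T$ in $\mathbf P_L$.*

**Proof.** Theorem 5.3.2 gives the implications from right to left. Suppose $A$ is not provable. Schema 1.2 for $\neg B$ yields $(\forall x\,B)\to B$, so the universal closure $A_0$ of $A$ is not provable either. Lemma 5.4.3 gives a model of $T$, of the required kind, in which $A_0$ is false. In that model $A$ is not valid. $\Box$

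## 6 Conclusion

The completeness theorem of [2] is false as printed, and for a theory with a standard model no sound, effective proof system can satisfy it. With revised axioms, eval-free completeness holds for standard models if one infinitary rule is allowed, and it holds with finite proofs for general models. The two results have the same proof, apart from one step in the Extension lemma and the last step of the model construction.

Two tasks remain:

1. Correct the kernel, in particular the axioms for $\textsf{free-in}$, and prove that the corrected kernel has a standard model.
2. Extend $\mathbf P_L^\omega$ soundly to formulas containing evaluations, and determine for which of them it can be complete.
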